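# PEGS: Perturbed Gauss–Southwell Selection and a Tight Square-Root Law for Sparse Fine-Tuning under a Hessian Trace Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse fine-tuning can track full fine-tuning while changing only $k$ of a model's $d$ weights, but its standard worst-case guarantees lose a factor $d/k$. We determine how large $k$ must be when the loss is $L$-smooth, possibly nonconvex, and the positive eigenvalues of its Hessian sum to at most $rL$ everywhere. We propose **PE**rturbed **G**auss–**S**outhwell selection (PEGS), which divides each entry by an independent Gaussian, takes the Top-$k$, and resamples the selected values. With $k\ge\max\{4,\sqrt{dr}\}$ changes per step, PEGS meets the standard guarantees of gradient descent and SGD up to a factor of three. With exact gradients, it meets the stationarity guarantee of $T$ full steps up to a factor of two, using an adapter that never has more than $O(\sqrt{drT})$ nonzero entries. This size is optimal: for $4\le k\le d/5$ and initial loss gap $\Delta$, the worst-case squared gradient norm of the best $k$-sparse adapter is $\Theta(L\Delta\min\{1,dr/k^2\})$. Randomization is necessary. If $r\ge\lceil\log_2(n+2)\rceil^2$, no deterministic method with $n$ first-order queries can guarantee a squared gradient norm below $L\Delta/480$, even with an adapter of size $d/2$.

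## 1 Introduction

Large language models can be adapted by changing very few weights. A recent example is GASDU (Anonymous), which periodically selects the $k$ largest gradient entries and trains only those. Its authors report accuracy close to full fine-tuning at $k/d=10^{-4}$. Other experiments find that larger models tolerate smaller trainable fractions (Xu & Zhang, 2024; Yu et al., 2024).

The available analysis does not say how $k$ should grow with $d$. Under the Polyak–Łojasiewicz (PL) condition, the GASDU paper proves the rate of gradient descent multiplied by a *retention factor*, the fraction of squared gradient norm inside the mask. A fresh Top-$k$ mask is only guaranteed retention $k/d$. Low Hessian effective rank is a common explanation for the ease of fine-tuning (Malladi et al., 2023), and one might hope that effective rank $r$ makes $k\approx r$ sufficient. We show that when the Hessian can vary from point to point, the correct budget is $\sqrt{dr}$.

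The upper bounds use PEGS, a randomized replacement for Top-$k$ that can be computed in one pass with $O(k)$ memory. Its output has the law of independent Brownian motions, absorbed at zero and stopped when $k$ survive. As a result, the loss responds to the sparsification error as if its smoothness constant were $L\min\{1,r/k\}$.

Assume throughout that the loss is $L$-smooth and that its positive Hessian eigenvalues sum to at most $rL$ everywhere. Our results are governed by the *effective retention*

$$\alpha(k)=\max\Big\{\frac kd,\ \frac{k^2}{dr}\Big\}.\tag{1}$$

- **Per-step budget.** With $k\ge4$ changes per step, PEGS has the guarantees of gradient descent and SGD with $L$ replaced by $(1+2/\alpha(k))L$ (Theorem 4.3).
- **Total budget.** With exact gradients and $k\ge4$, an adapter kept $k$-sparse throughout training matches the stationarity guarantee of full fine-tuning, up to a factor of two, for $\alpha(k)/120$ steps (Theorem 4.5).
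- **Optimality.** For $k\le d/5$ and $\mu\le L/48$, there is a $\mu$-PL loss on which every $k$-sparse adapter removes at most an $O(\alpha(k)\mu/L)$ fraction of the loss gap (Theorem 4.6). There is no logarithmic gap between the upper and lower bounds.
- **Deterministic selection.** For $k\le d/2$ and $\mu\le L/48$, a deterministic method with $n$ first-order queries can guarantee only an $O(k\mu/(dL))$ fraction, provided $r\ge\lceil\log_2(n+2)\rceil^2$ (Theorem 4.8).

The paper is theoretical and reports no experiments.

## 2 Related Work

*Sparse updates.* Greedy coordinate descent has worst-case retention $k/d$ (Nutini et al., 2015; Karimi et al., 2016). Maurey's argument replaces a vector $v$ by a $k$-sparse one at a cost $O(L\|v\|_1^2/k)$ in loss (Pisier, 1981; Shalev-Shwartz et al., 2010), and gradient sparsification has the same variance scale (Wangni et al., 2018). For dense $v$, these bounds again lose $d/k$. The usual guarantees for iterative hard thresholding assume restricted strong convexity and compare with a sparse solution (Jain et al., 2014). Our total-budget method is a prune-and-regrow scheme, like RigL (Evci et al., 2020) and SpIEL (Ansell et al., 2024), and it is compared with dense training.

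*Low effective rank.* If one known matrix of small trace dominates every Hessian, importance sampling gives dimension-free coordinate methods (Nesterov, 2012; Safaryan et al., 2021). Trace-dependent rates are also known for Gaussian directions and sketches, which produce dense updates (Malladi et al., 2023; Yue et al., 2023a,b). Random masks and random pruning of weight updates have been analyzed through linear or local quadratic models (Xu & Zhang, 2024; Adewuyi et al., 2026; Shiromani, 2026). Peng et al. (2026) prove lower bounds for deterministic *zeroth-order* methods under a trace bound. Our deterministic lower bound allows full gradients and restricts the sparsity of the output.

**Positioning of PEGS.** Our selection step is a Gaussian version of priority sampling (Duffield et al., 2007), from which we also take a leave-one-out argument. Brownian motion with absorbed coordinates is a known rounding device (Lovett & Meka, 2015; Abbasi-Zadeh et al., 2020). Resisting oracles and smoothed maxima of affine functions are standard in lower bounds (Nemirovsky & Yudin, 1983; Guzmán & Nemirovski, 2015). Our contribution is the tight law (1) for nonquadratic losses, with no sparse solution, fixed dominating matrix, or Lipschitz Hessian assumed.

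## 3 Method

We view the weights as a vector $W\in\mathbb R^d$ and call $W-W^{(0)}$ the *adapter*, where $W^{(0)}$ is the pretrained model. For $v\in\mathbb R^d$, define a random $k$-sparse vector $S_k(v)$ in two stages.

**Selection.** Draw independent $\xi_i\sim N(0,1)$ and form the scores $a_i=|v_i|/|\xi_i|$. Let $\theta$ be the $(k+1)$-st largest score, with $\theta=0$ if $k\ge d$. Select the indices with $a_i>\theta$.

**Resampling.** For each selected index, put $\rho_i=1-\theta^2/a_i^2$, draw an independent $Z_i\sim N(0,I_3)$, and set

$$S_k(v)_i=\operatorname{sign}(v_i)\,\big\|(\rho_i|v_i|,0,0)+\theta\sqrt{\rho_i}\,Z_i\big\|.\tag{2}$$

The other entries are zero. If $v$ is already $k$-sparse, then $S_k(v)=v$.

**Algorithm 1** PEGS: Perturbed Gauss–Southwell fine-tuning

```
Require: W(0), stepsize γ, budget k, number of steps T, mode
1: for t = 0, ..., T-1 do
2:     g ← gradient (or gradient estimate) at W(t)
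3:     if mode = per-step budget then
4:         W(t+1) ← W(t) + S_k(-γ g)
5:     else                                    ▷ total budget
6:         W(t+1) ← W(0) + S_k(W(t) - W(0) - γ g)
7:     end if
8: end for
```

**Speed and memory.** Selection only needs the $k+1$ highest scores seen so far. The tile-wise Top-$k$ routine of GASDU therefore applies with a change of scores. Each step scans the whole gradient, which corresponds to refresh period $M=1$ in that paper.

## 4 Theoretical Analysis

We first bound the cost of one application of $S_k$, then the cost of repeated applications, and finally prove lower bounds. Write $\operatorname{tr}_+H$ for the sum of the positive eigenvalues of a symmetric matrix $H$. Unmarked norms are Euclidean or spectral.

**Condition 4.1 (Effective rank $r$).** The loss $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, $f^*=\inf f$ is finite, and $\operatorname{tr}_+\nabla^2f\le rL$ almost everywhere, where $1\le r\le d$.

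The Hessian's eigenvectors may vary freely. Every $L$-smooth loss that is bounded below satisfies the condition with $r=d$. We write $\Delta=f(W^{(0)})-f^*$ and assume $\Delta>0$. The loss is *$\mu$-PL* if $\|\nabla f(W)\|^2\ge2\mu(f(W)-f^*)$ for all $W$.

### 4.1 Convergence Analysis

**Theorem 4.2 (Sparsification Inequality).** *Let $k\ge4$. Then $\mathbb ES_k(v)=v$ and $\mathbb E\|S_k(v)-v\|^2\le2\|v\|_1^2/k$. Under Condition 4.1, for all $W$ and $v$,*

$$\mathbb Ef\big(W+S_k(v)\big)\le f(W+v)+\frac L2\min\Big\{1,\frac rk\Big\}\,\mathbb E\|S_k(v)-v\|^2.\tag{3}$$

*Proof.* See Appendix A.1. □

The excess loss is thus at most $rL\|v\|_1^2/k^2$, compared with Maurey's $O(L\|v\|_1^2/k)$. It is also at most $L\|v\|^2/\alpha(k)$. The vector $v$ can be the update of any optimizer.

**Theorem 4.3 (Convergence with a Per-Step Budget).** *Assume Condition 4.1 and $k\ge4$. Run the per-step mode with conditionally unbiased gradient estimates of variance at most $\sigma^2$. Let $\beta=1+2/\alpha(k)$ and $0<\gamma\le1/(\beta L)$. Then*

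$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W^{(t)})\|^2\le\frac{2\Delta}{\gamma T}+\beta L\gamma\sigma^2.$$

*If $f$ is also $\mu$-PL, then*

$$\mathbb Ef(W^{(T)})-f^*\le(1-\gamma\mu)^T\Delta+\frac{\beta L\gamma\sigma^2}{2\mu}.$$

*Proof.* See Appendix A.2. □

The standard bounds for full fine-tuning have $\beta=1$. Here $\beta\le3$ as soon as $k\ge\sqrt{dr}$.

### 4.2 Total-Budget Analysis

In the per-step mode, the adapter may grow to $kT$ entries. The total-budget mode prevents this by sparsifying the whole adapter at every step. The next theorem shows that all these sparsifications together obey the bound for a single one, up to a constant.

**Theorem 4.4 (Amortized Sparsification).** *Let $k\ge4$, $x_0=0$ and $x_{t+1}=S_k(x_t+v_t)$, with fresh randomness in each application of $S_k$. The square-integrable vectors $v_t$ may depend arbitrarily on the past. Then*

$$\sum_{t<T}\mathbb E\|x_{t+1}-x_t-v_t\|^2\le\frac{60}{k}\Big(\sum_{t<T}\sqrt{\mathbb E\|v_t\|_1^2}\Big)^2.$$

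**Theorem 4.5 (Convergence with a Total Budget).** *Assume Condition 4.1 and $k\ge4$. Run the total-budget mode with exact gradients, $0<\gamma\le1/L$ and $\gamma T\le\alpha(k)/(120L)$. Every adapter along the run is $k$-sparse, and*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W^{(t)})\|^2\le\frac{4\Delta}{\gamma T}.$$

*If $f$ is also $\mu$-PL, then $\min_{t\le T}\mathbb Ef(W^{(t)})-f^*\le\Delta/(1+\gamma\mu T/2)$.*

*Proofs.* See Appendix A.3. □

For $\gamma=1/L$, a budget $k\ge\sqrt{120\,drT}$ gives the bound $4L\Delta/T$. The standard bound for full gradient descent is $2L\Delta/T$.

### 4.3 Lower Bounds

The first lower bound concerns all sparse adapters, however they are computed.

**Theorem 4.6 (Limit of Sparse Adaptation).** *There is an absolute constant $C\ge24$ with the following property. For $1\le k\le d/5$, $1\le r\le d$ and $0<\mu\le L/48$, some $\mu$-PL loss satisfying Condition 4.1 has*

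$$f(W)-f^*\ge\Big(1-C\,\alpha(k)\frac\mu L\Big)\Delta\qquad\text{whenever }\|W-W^{(0)}\|_0\le k.$$

*The loss can be chosen convex if $C$ is replaced by $C\ln d$.*

*Proof.* See Appendix A.4. □

**Corollary 4.7 (Square-Root Law).** *Let $4\le k\le d/5$, and let $W$ range over points with $\|W-W^{(0)}\|_0\le k$. Over losses satisfying Condition 4.1,*

$$\sup_f\ \inf_W\ \frac{\|\nabla f(W)\|^2}{L\Delta}=\Theta\Big(\min\Big\{1,\frac{dr}{k^2}\Big\}\Big).$$

*Over those that are also $\mu$-PL, with $\mu\le L/48$,*

$$\inf_f\ \sup_W\ \frac{f(W^{(0)})-f(W)}{\Delta}=\Theta\Big(\min\Big\{1,\alpha(k)\frac\mu L\Big\}\Big).$$

*All implied constants are absolute.*

*Proof.* Write $\alpha=\alpha(k)$ and note that $\max\{1,\alpha\}=\max\{1,k^2/(dr)\}$. Apply Theorem 4.5 with $T=\lceil\alpha/120\rceil$ and $\gamma=\alpha/(120LT)$. It gives an adapter with squared gradient norm at most $480L\Delta/\alpha$ and, under PL, one with gap at most $\Delta/(1+\alpha\mu/(240L))$. Smoothness also gives $\|\nabla f(W^{(0)})\|^2\le2L\Delta$. This proves that both rates are attained.

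Theorem 4.6 gives the converse for the second formula. For the first, use it with $\mu=L/(2C\max\{1,\alpha\})$. Every admissible $W$ then has gap at least $\Delta/2$, so PL gives $\|\nabla f(W)\|^2\ge\mu\Delta$. □

Good sparse adapters therefore exist. The second lower bound limits the ability of deterministic methods to find them.

**Theorem 4.8 (Limit of Deterministic Selection).** *Let $k\le d/2$, $1\le r\le d$ and $0<\mu\le L/48$. Suppose a deterministic method queries $(f,\nabla f)$ at no more than $n$ arbitrary points and returns $W$ with $\|W-W^{(0)}\|_0\le k$. Put $h=\lceil\log_2(n+2)\rceil$. On some $\mu$-PL loss satisfying Condition 4.1, its output has*

$$f(W)-f^*\ge\Big(1-480\,\frac kd\,\frac\mu L\max\Big\{1,\frac{h^2}r\Big\}\Big)\Delta.$$

*In particular, if $r\ge h^2$, the choice $\mu=L/480$ gives $\|\nabla f(W)\|^2\ge L\Delta/480$.*

*Proof.* See Appendix A.5. □

The theorem allows unlimited memory and dense queries. With exact gradients, it covers error feedback, hard thresholding, and dense training followed by magnitude pruning. It also covers GASDU with any refresh period, with $k$ replaced by the total size of its masks, as long as that total is at most $d/2$.

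**Overall Interpretation.** In the worst case, a $k$-sparse adapter is worth about $\alpha(k)$ full gradient steps. The table gives the resulting adapter sizes under Condition 4.1. It assumes that $L\Delta/\varepsilon^2$ and $L/\mu$ exceed a large absolute constant, and its last column assumes $r\ge h^2$.

| Target | Optimal size, attained by PEGS in expectation | Deterministic methods |
|---|---|---|
| Gradient norm at most $\varepsilon$ | $\Theta(\min\{d,\sqrt{drL\Delta}/\varepsilon\})$ | more than $d/2$ |
| Halve the gap under PL | $\Theta(\min\{d,\sqrt{drL/\mu}\})$ | more than $d/2$ |

With the other parameters fixed, the required trainable fraction falls like $d^{-1/2}$. At $d=6.7\times10^9$ and $k/d=10^{-4}$, a setting of the GASDU experiments, Theorem 4.3 loses a factor of at most $1+0.03r$, while the Top-$k$ guarantee loses $10^4$. We have not measured $r$ for these models.

## 5 Conclusion

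Under a global bound on the positive Hessian trace, we determined the worst-case value of a $k$-sparse adapter up to absolute constants for $4\le k\le d/5$. A streaming randomization of Top-$k$ attains it. Deterministic first-order methods gain nothing from the trace bound when $r$ is at least the squared logarithm of their query count.

Two questions remain open. Our lower bounds count distinct changed coordinates, so they do not determine the total number of coordinate writes in a long run. We also do not determine the optimal adapter size for reducing a PL gap by more than a constant factor.

## References

S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz, and M. Singh. Sticky Brownian rounding and its applications to constraint satisfaction problems. In *SODA*, 2020.

I. Adewuyi, S. Okibe, and V. Ivanov. The multiple ticket hypothesis: Random sparse subnetworks suffice for RLVR. arXiv:2602.01599, 2026.

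Anonymous. GASDU: Gauss–Southwell dynamic update for efficient LLM fine-tuning. Manuscript under double-blind review.

A. Ansell et al. Scaling sparse fine-tuning to large language models. arXiv:2401.16405, 2024.

N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6), 2007.

U. Evci, T. Gale, J. Menick, P. S. Castro, and E. Elsen. Rigging the lottery: Making all tickets winners. In *ICML*, 2020.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1), 2015.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NeurIPS*, 2014.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.

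S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5), 2015.

S. Malladi et al. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2), 2012.

J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. In *ICML*, 2015.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

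D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

M. Safaryan, F. Hanzely, and P. Richtárik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. In *NeurIPS*, 2021.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6), 2010.

S. Shiromani. What a weight update buys: Leverage across training stages. arXiv:2610.37719, 2026.

J. Wangni, J. Wang, J. Liu, and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. In *NeurIPS*, 2018.

J. Xu and J. Zhang. Random masking finds winning tickets for parameter efficient fine-tuning. In *ICML*, 2024.

L. Yu, B. Yu, H. Yu, F. Huang, and Y. Li. Language models are Super Mario: Absorbing abilities from homologous models as a free lunch. In *ICML*, 2024.

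P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023a.

P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023b.

## A Definitions and Proofs

We use $\operatorname{tr}_+H=\max_{0\preceq\Pi\preceq I}\operatorname{tr}(\Pi H)$. In particular, $\operatorname{tr}_+$ is monotone and subadditive. Bounds on $\|\nabla^2f\|$ and $\operatorname{tr}_+\nabla^2f$ are families of linear inequalities on the distributional Hessian, so mollification and locally uniform limits preserve them. Statements about Hessians hold almost everywhere.

**Definition A.1 (Moreau envelope).** For convex $\phi:\mathbb R^d\to\mathbb R$ and $\lambda>0$, let

$$M_\lambda\phi(x)=\min_z\Big\{\phi(z)+\frac{\|x-z\|^2}{2\lambda}\Big\}.$$

The envelope is convex and $1/\lambda$-smooth. The map $M_\lambda$ is monotone and does not increase uniform distances. If $\phi$ is $C^\infty$, the inverse function theorem shows that $M_\lambda\phi$ is $C^\infty$, with

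$$\nabla^2M_\lambda\phi(x)=H(I+\lambda H)^{-1},\tag{A.1}$$

where $H$ is the Hessian of $\phi$ at the minimizing $z$.

### A.1 Sparsification Inequality

**Step 1: Brownian representation.** Let $B_1,\dots,B_d$ be independent standard Brownian motions, and let $\tau_i$ be the first time $v_i+B_i$ equals zero. Define

$$X_i(s)=v_i+B_i(s\wedge\tau_i),\qquad N(s)=\#\{i:\tau_i>s\}.$$

Let $\Theta_j(v)=\inf\{s:N(s)\le j\}$. This stopping time is the $(j+1)$-st largest $\tau_i$, or zero if $j\ge d$. We claim that $S_k(v)$ has the law of $X(\Theta_k)$.

By the reflection principle,

$$\Pr(\tau_i>s)=\Pr\big(|\xi_i|<|v_i|/\sqrt s\big)\le|v_i|\sqrt{\frac2{\pi s}}.\tag{A.2}$$

We may therefore identify $\tau_i=a_i^2$ and $\Theta_k=\theta^2$. Given all the $\tau_i$, the time $\Theta_k$ is fixed and the paths are independent.

For $0<s<\tau_i$, put $\rho=1-s/\tau_i$. The conditional density of $|X_i(s)|$ at $y>0$ is proportional to the absorbed heat kernel times the first-passage density from $y$. It is thus proportional to

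$$\sinh\Big(\frac{|v_i|y}s\Big)e^{-y^2/(2s)}\cdot y\,e^{-y^2/(2(\tau_i-s))}=y\sinh\Big(\frac{|v_i|y}s\Big)e^{-y^2/(2s\rho)}.$$

This is the density of the norm of a three-dimensional Gaussian with mean $(\rho|v_i|,0,0)$ and covariance $s\rho I_3$, the usual Bessel bridge marginal (Revuz & Yor, 1999, Chapter XI). Taking $s=\theta^2$ gives (2).

**Step 2: The threshold.** For $j\ge1$,

$$\mathbb E\sqrt{\Theta_j(v)}\le\sqrt{\frac2\pi}\,\frac{\|v\|_1}j.\tag{A.3}$$

To prove this, let $v^{-i}$ be $v$ with entry $i$ set to zero, driven by the same Brownian motions. Then $U_i=\Theta_{j-1}(v^{-i})$ is independent of $\tau_i$. If $\Theta_j>0$, then almost surely exactly $j$ indices satisfy $\tau_i>\Theta_j$, and each has $U_i=\Theta_j$. Hence

$$j\sqrt{\Theta_j}\le\sum_i\sqrt{U_i}\,\mathbf 1\{\tau_i>U_i\}.$$

Conditioning each term on $U_i$ and using (A.2) proves (A.3).

**Step 3: Moments.** Integrating (A.2) gives $\mathbb E(\tau_i\wedge s)\le2\sqrt{2/\pi}\,|v_i|\sqrt s$. Also $\Theta_k(v)\le\Theta_{k-1}(v^{-i})$, and the latter is independent of $\tau_i$. By (A.3),

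$$\mathbb E\int_0^{\Theta_k}N(s)\,ds=\sum_i\mathbb E(\tau_i\wedge\Theta_k)\le\frac{4\|v\|_1^2}{\pi(k-1)}\le\frac{2\|v\|_1^2}k.$$

Thus $X(s\wedge\Theta_k)$ is an $L^2$-bounded martingale. So is its $\ell_1$ norm, because no coordinate changes sign. It follows that $\mathbb ES_k(v)=v$, that $\mathbb E\|S_k(v)\|_1=\|v\|_1$, and that

$$\mathbb E\|S_k(v)-v\|^2=\mathbb E\big(\|S_k(v)\|_1-\|v\|_1\big)^2=\mathbb E\int_0^{\Theta_k}N(s)\,ds.\tag{A.4}$$

**Step 4: The loss.** First suppose $f$ is $C^2$. For $s<\Theta_k$ we have $N(s)>k$, so

$$\sum_{i:\tau_i>s}\partial_{ii}f(W+X(s))\le L\min\{N(s),r\}\le L\min\{1,r/k\}\,N(s).$$

Apply Itô's formula up to time $\Theta_k\wedge m$. The stochastic integral has mean zero because $\nabla f$ grows at most linearly. We obtain

$$\mathbb Ef(W+X(\Theta_k\wedge m))\le f(W+v)+\frac L2\min\{1,r/k\}\,\mathbb E\int_0^{\Theta_k}N(s)\,ds.$$

As $m\to\infty$, the stopped process converges in $L^2$. Since $f$ is $L$-smooth, the left side converges to $\mathbb Ef(W+X(\Theta_k))$. With (A.4), this proves (3).

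For general $f$, use symmetric mollifications. They obey the same Hessian bounds and converge uniformly to $f$. □

### A.2 Convergence Analysis

*Proof of Theorem 4.3.* Condition on $W=W^{(t)}$, and let $g$ be the gradient estimate. Theorem 4.2 and $\|g\|_1^2\le d\|g\|^2$ give

$$\mathbb Ef(W^{(t+1)})\le\mathbb Ef(W-\gamma g)+\frac{L\gamma^2}{\alpha(k)}\mathbb E\|g\|^2.$$

By smoothness, the right side is at most

$$f(W)-\gamma\|\nabla f(W)\|^2+\frac{\beta L\gamma^2}2\big(\|\nabla f(W)\|^2+\sigma^2\big)\le f(W)-\frac\gamma2\|\nabla f(W)\|^2+\frac{\beta L\gamma^2\sigma^2}2.$$

Summing over $t$ proves the first claim. Applying PL and unrolling the recursion proves the second. □

### A.3 Total-Budget Analysis

*Proof of Theorem 4.4.* Let $j=\lfloor k/2\rfloor\ge2$ and $c=4/(\pi(j-1))$. Define

$$V(x)=\mathbb E\int_0^\infty(N(s)-j)_+\,ds,$$

where the absorbed Brownian motions start at $x$. Note that $V(0)=0$.

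**Step 1: Adding an update.** Coordinate $i$ contributes one to the integrand exactly when it and at least $j$ other coordinates are still nonzero. By independence,

$$V(x)=V(x^{-i})+\mathbb E\int_0^{\Theta_{j-1}(x^{-i})}\Pr(\tau_i>s)\,ds.$$

By the equality in (A.2), $\Pr(\tau_i>s)$ is $\sqrt{2/(\pi s)}$-Lipschitz in $x_i$. Together with (A.3), this shows that $V$ is finite and is $c\|x^{-i}\|_1$-Lipschitz in coordinate $i$. Changing the coordinates one at a time gives

$$V(x+v)\le V(x)+c\,\|v\|_1\big(\|x\|_1+\|v\|_1\big).\tag{A.5}$$

**Step 2: Sparsifying.** Before time $\Theta_k$ we have $N-j\ge N/2$. The strong Markov property and (A.4) give

$$V(y)\ge\tfrac12\mathbb E\|S_k(y)-y\|^2+\mathbb EV(S_k(y)).\tag{A.6}$$

Let $E=\sum_{t<T}\mathbb E\|x_{t+1}-x_t-v_t\|^2$, which is finite by Theorem 4.2 and induction. Telescoping (A.5) and (A.6), and using $V\ge0$, yields

$$E\le2c\sum_{t<T}\mathbb E\Big[\|v_t\|_1\big(\|x_t\|_1+\|v_t\|_1\big)\Big].\tag{A.7}$$

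**Step 3: Accumulated mass.** Put $A=\sum_{t<T}(\mathbb E\|v_t\|_1^2)^{1/2}$ and $\zeta_t=\|x_{t+1}\|_1-\|x_t+v_t\|_1$. By Step 3 of Appendix A.1, the $\zeta_t$ are martingale differences with $\sum_{t<T}\mathbb E\zeta_t^2=E$. The triangle inequality gives

$$\|x_t\|_1+\|v_t\|_1\le\sum_{l\le t}\|v_l\|_1+\sum_{l<t}\zeta_l,$$

so the left side has $L^2$ norm at most $A+\sqrt E$. Cauchy–Schwarz in (A.7) now gives

$$E\le2cA(A+\sqrt E)\le2cA^2+2c^2A^2+E/2.$$

Thus $E\le4c(1+c)A^2$. For $k\ge4$ we have $j-1\ge\max\{1,k/5\}$, so $4c(1+c)\le\frac{80}{\pi k}(1+\frac4\pi)\le60/k$. □

*Proof of Theorem 4.5.* Take $x_t=W^{(t)}-W^{(0)}$ and $v_t=-\gamma\nabla f(W^{(t)})$. Let $G=\sum_{t<T}\mathbb E\|\nabla f(W^{(t)})\|^2$, so that $A^2\le T\gamma^2dG$. Smoothness gives

$$f(W^{(t)}+v_t)\le f(W^{(t)})-\frac\gamma2\|\nabla f(W^{(t)})\|^2.$$

Summing (3) and applying Theorem 4.4,

$$\mathbb Ef(W^{(T)})-f^*\le\Delta-\frac\gamma2G+\frac{30L\gamma^2T}{\alpha(k)}G\le\Delta-\frac\gamma4G.$$

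The left side is nonnegative, which proves the first claim. Under PL, let $e=\min_{t\le T}\mathbb Ef(W^{(t)})-f^*$. Then $G\ge2\mu Te$, so $e\le\Delta-\gamma\mu Te/2$. □

### A.4 Limit of Sparse Adaptation

We take $W^{(0)}=0$ and $\Delta=1$. Translation and the rescaling $f\mapsto\Delta f(\cdot/\sqrt\Delta)$ give the general case. Let $u=d^{-1/2}(1,\dots,1)$ and $P=I-uu^\top$. Every $k$-sparse $W$ satisfies

$$\langle u,W\rangle^2\le\frac kd\|W\|^2,\qquad\|PW\|^2\ge\Big(1-\frac kd\Big)\|W\|^2.\tag{A.8}$$

Our hard losses reward motion along $u$ and penalize the orthogonal motion that sparsity forces.

**Lemma A.2 (From a penalty to a loss).** *Let $q\ge0$ be $\ell$-smooth, with $q(0)=0$ and $\operatorname{tr}_+\nabla^2q\le\nu$. Let $0<\mu\le L/48$ and $\eta=\frac L{12}\min\{1/\ell,r/\nu\}$. Define*

$$y=\sqrt\mu\,\langle u,W\rangle,\qquad R=\sqrt{1+y^2+\eta\,q(PW)},\qquad f(W)=(R-2y)_+^2.\tag{A.9}$$

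*Then $f$ is $\mu$-PL, satisfies Condition 4.1, and has $f(0)=1$ and $f^*=0$. If $W$ is $k$-sparse and $q(PW)\ge\|W\|^2/5$, then*

$$f(W)\ge1-240\,\frac kd\,\frac\mu L\max\{\ell,\nu/r\}.$$

*If $\sqrt q$ is convex, then $f$ is convex.*

*Proof.* Put $Q(W)=\eta q(PW)$, $\ell'=\eta\ell\le L/12$ and $\Phi=R-2y$. Then $\nabla Q\perp u$. Since $Q$ is nonnegative and $\ell'$-smooth, $\|\nabla Q\|^2\le2\ell'Q$. Therefore

$$\|\nabla R\|^2\le\mu+\ell'/2,\qquad\langle u,\nabla\Phi\rangle=\sqrt\mu\,(y/R-2),\qquad\mu\le\|\nabla\Phi\|^2\le9\mu+\ell'/2.$$

We have $f(0)=1$ and $f(u/\sqrt\mu)=0$. Moreover $\|\nabla f\|^2=4f\|\nabla\Phi\|^2\ge4\mu f$, which proves PL.

The gradient of $f$ is locally Lipschitz and vanishes on $\{\Phi\le0\}$. On $\{\Phi>0\}$ we have $\Phi/R\le3$ and

$$\nabla^2f=2\nabla\Phi\nabla\Phi^\top+\frac\Phi R\Big(2\mu uu^\top+\nabla^2Q-2\nabla R\nabla R^\top\Big).$$

Its eigenvalues lie in $[-6\mu-6\ell',\,24\mu+4\ell']\subseteq[-L,L]$. Also

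$$\operatorname{tr}_+\nabla^2f\le24\mu+\ell'+3\eta\nu\le L/2+L/12+rL/4\le rL.$$

Now let $W$ be as in the statement. By (A.8), $Q(W)\ge Ky^2$ with $K=\eta d/(5k\mu)$. The claim is $f(W)\ge1-4/K$, which is trivial for $K\le4$. For $K>4$, Cauchy–Schwarz gives

$$R\ge\sqrt{1+Ky^2}\ge\sqrt{1-4/K}+2|y|,$$

and the claim follows.

Finally, $R$ is the Euclidean norm of $(1,y,\sqrt Q)$. It is convex when $\sqrt q$ is convex, and then so is $f$. □

*Proof of Theorem 4.6.* We construct a penalty that is comparable to $\|x\|^2$ near $k$-sparse vectors and has positive Hessian trace $O(k)$ everywhere.

**Step 1: A smooth distance to sparsity.** Define

$$D(x)=\min_{\|m\|^2\le k}\sum_i(1-m_i)^2x_i^2=\max_{\lambda\ge0}\Big\{\sum_i\psi_\lambda(x_i)-k\lambda\Big\},$$

where $\psi_\lambda(z)=\lambda z^2/(\lambda+z^2)$ and $\psi_0=0$. The equality is Lagrange duality, since $m=0$ is strictly feasible. Clearly $0\le D(x)\le\|x\|^2$.

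The minimum can be restricted to $m\in[0,1]^d$, so $D-\|x\|^2$ is concave. For $\lambda>0$, with $w=z^2/(\lambda+z^2)$,

$$\psi_\lambda''(z)=2(1-w)^2(1-4w)\ge-\tfrac12.$$

Hence $D+\|x\|^2/4$ is convex. It follows that $D$ has a Lipschitz gradient and $-\frac12I\preceq\nabla^2D\preceq2I$.

Consider a point $x$ with no zero entry at which $D$ is twice differentiable. Since $k<d$, we have $D(x)>0$, so a maximizing $\lambda$ is positive. Stationarity in $\lambda$ reads $\sum_iw_i^2=k$, where $w_i=x_i^2/(\lambda+x_i^2)$. At most $144k$ indices therefore have $w_i>1/12$. All other indices have $\psi_\lambda''(x_i)\ge1$.

For this fixed $\lambda$, the function inside the maximum touches $D$ from below at $x$. Consequently

$$\nabla^2D(x)\succeq I-\tfrac32\Pi_x,$$

where $\Pi_x$ is a coordinate projection of rank at most $144k$.

**Step 2: The penalty.** Let $b(x)=\|x\|^2-2D(x)$. Then $-2I\preceq\nabla^2b\preceq3\Pi_x$ and $\nabla b(0)=0$, so $\|\nabla b(x)\|\le3\|x\|$. Set

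$$q(x)=\frac{b(x)_+^2}{\|x\|^2},\qquad q(0)=0.$$

With $\chi=b_+/\|x\|^2\in[0,1]$, we have $\nabla q=2\chi\nabla b-2\chi^2x$. This is locally Lipschitz away from zero and tends to zero at zero. It vanishes on $\{b\le0\}$, and on $\{b>0\}$,

$$\nabla^2q=2\chi\nabla^2b-2\chi^2I+\frac2{\|x\|^2}(\nabla b-2\chi x)(\nabla b-2\chi x)^\top.$$

The last term has rank at most one and norm at most $50$. Thus $q$ is $56$-smooth and $\operatorname{tr}_+\nabla^2q\le864k+50\le914k$.

**Step 3: Sparse points.** Let $W$ be $k$-sparse with $k\le d/5$. In the definition of $D(PW)$, take $m$ to be the indicator of the support of $W$. By (A.8),

$$D(PW)\le\langle u,W\rangle^2\le\|PW\|^2/4.$$

Hence $q(PW)\ge\|PW\|^2/4\ge\|W\|^2/5$. Lemma A.2 proves the first statement with $C=240\cdot914$.

**Step 4: A convex instance.** Let $p=2\ln d$, $\phi(z)=k\|z\|_p^2$ and $q=M_{1/2}\phi$. Away from zero,

$$0\preceq\nabla^2\phi\preceq2k(p-1)\operatorname{diag}\big((|z_i|/\|z\|_p)^{p-2}\big).$$

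Hölder's inequality bounds the trace by $2kp\,d^{2/p}\le11k\ln d$. By mollification and (A.1), the $2$-smooth function $q$ obeys the same trace bound. It is convex, nonnegative and $2$-homogeneous, so $\sqrt q$ is convex.

For $k$-sparse $w$, we have

$$\phi(z)\ge k\|z\|_\infty^2\ge2\langle w,z\rangle-\|w\|^2,\qquad\|x-z\|^2\ge2\langle w,x-z\rangle-\|w\|^2.$$

Adding gives $q(x)\ge2\langle w,x\rangle-2\|w\|^2$. With $x=PW$ and $w=2W/5$, (A.8) yields $q(PW)\ge\frac8{25}\|W\|^2$. Lemma A.2 now proves the convex statement. □

### A.5 Limit of Deterministic Selection

**Lemma A.3 (Low-trace interpolation).** *Let $h\ge1$ be an integer and $x_1,\dots,x_{2^h}\in\mathbb R^d$. There is a convex $2$-smooth function $q$ with $\operatorname{tr}\nabla^2q\le2h^2$ such that*

$$\langle x_j,x\rangle-\tfrac12\|x_j\|^2\le q(x)\le\tfrac12\|x\|^2\qquad\text{for all }x\text{ and }j.$$

*In particular, $q$ and $\frac12\|\cdot\|^2$ have the same value and gradient at every $x_j$.*

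*Proof.* Put $\lambda=1/(2h)$. Label the leaves of a complete binary tree of height $h$ by the linear functions $\langle x_j,\cdot\rangle$. A node whose children have labels $\phi_1,\phi_2$ receives the label $M_\lambda\max\{\phi_1,\phi_2\}$. Let $q$ be the $M_{1/2}$ envelope of the root label. It is convex and $2$-smooth.

We use the identities

$$M_\lambda\langle z,\cdot\rangle=\langle z,\cdot\rangle-\frac\lambda2\|z\|^2,\qquad M_\lambda\frac{\|\cdot\|^2}{2a}=\frac{\|\cdot\|^2}{2(a+\lambda)}.$$

The leaf labels vanish at zero, so labels at height one are at most $\|x\|^2/(2\lambda)$. By induction, a label $\phi$ at height $i\ge1$ above leaf $j$ satisfies

$$\langle x_j,x\rangle-\frac{i\lambda}2\|x_j\|^2\le\phi(x)\le\frac{\|x\|^2}{2i\lambda}.$$

Since $h\lambda+\frac12=1$, this gives the stated inequalities for $q$.

To bound the trace, replace each maximum by $\delta\ln(e^{\phi_1/\delta}+e^{\phi_2/\delta})$ with $\delta>0$. All labels become $C^\infty$, and $q$ changes uniformly by at most $h\delta\ln2$.

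The Hessian $H$ of such a soft maximum equals a convex combination $H_0$ of the children's Hessians plus a positive semidefinite matrix of rank at most one. By interlacing, the $(i+1)$-st largest eigenvalue of $H$ is at most the $i$-th largest eigenvalue of $H_0$. Therefore

$$\operatorname{tr}\big(H(I+\lambda H)^{-1}\big)\le\frac1\lambda+\operatorname{tr}H_0.$$

By (A.1), each level raises the trace bound by at most $1/\lambda=2h$, and the final envelope does not raise it. The trace is thus at most $2h^2$. Letting $\delta\to0$ completes the proof. □

*Proof of Theorem 4.8.* Set $\ell=2$ and $\nu=2h^2$, and take $\eta$ as in Lemma A.2. Let $f_0$ be the function (A.9) built from this $\eta$ and the penalty $\frac12\|\cdot\|^2$. Run the method on the answers given by $f_0$, and let $W$ be its output.

Apply Lemma A.3 to the images under $P$ of the origin, the queries, and $W$, repeating points if necessary. The resulting $q$ is nonnegative and vanishes at zero, because the origin is among the points. Let $f$ be the function (A.9) built from $q$. By Lemma A.2, it is $\mu$-PL and satisfies Condition 4.1.

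The functions $f$ and $f_0$ have the same value and gradient at every query. Since the method is deterministic, it makes the same queries on $f$ and returns the same $W$. For $k\le d/2$, (A.8) gives

$$q(PW)=\tfrac12\|PW\|^2\ge\tfrac14\|W\|^2.$$

Lemma A.2 now gives the stated bound on $f(W)$. If $r\ge h^2$ and $\mu=L/480$, then $f(W)\ge\frac12$, and PL gives $\|\nabla f(W)\|^2\ge L/480$. □
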